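\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Decision Swap Regret Theorem\\ for Non-Linear Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
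\maketitle

\begin{abstract}
Lu, Roth, and Shi showed that one online forecaster can guarantee low decision swap regret to every agent whose loss is approximately linear in a fixed set of basis functions. Their proof, and the shorter route that has appeared since, pair a no-regret learner with a solver for a minimax problem in each round. We give a self-contained proof that calls on no regret bound, minimax theorem, fixed point theorem, or concentration inequality. Our forecaster faces a pool of bettors. It repeatedly multiplies the probability of each outcome by the factor by which that outcome would grow the pool's wealth, stops at a random step, and announces the mean. Since no probability can exceed one, the logarithm of the wealth barely grows, and the inequality $\ln(1+\xi)\ge \xi-\xi^2$ finishes the proof. The prediction space and the agents' decision rule are unchanged. The main term of the bound improves by a factor of $\lambda|\cA|$, where $\lambda\ge1$ is the Lipschitz constant of the basis representation and $\cA$ is the action set.
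\end{abstract}

\section{Introduction}

A public forecast is read by people who face different decisions and pay different prices for their mistakes. Ideally, each of them could treat the forecast as correct and later have little to regret. Two lines of work make this goal precise.
\begin{enumerate}
\item \textbf{Omniprediction:} Every agent should do nearly as well as the best policy in a class $\cC$ of maps from features to actions \citep{gopalan2022,garg2024,okoroafor2025}. Losses that are non-linear in the outcome can be handled by predicting basis functions that approximately span them \citep{gopalan2024}.
\item \textbf{Downstream Swap Regret:} On the rounds where an agent chose a given action, no other fixed action should have been much better. This should hold for all agents, against adversarial outcomes \citep{noarov2023,roth2024,rivkin2026}.
\end{enumerate}

\citet{lu2025} joined the two in \emph{decision swap regret}, which lets the benchmark replace each action by its own policy from $\cC$. Their main theorem (Section 5 of their paper) concerns losses that are within $\delta$ of a $\lambda$-Lipschitz linear function of $n$ basis functions. It provides predictions in $[0,1]^n$ such that an agent who best responds according to a rounded linear approximation of its loss has expected decision swap regret at most
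\begin{equation}\label{eq:lrs}
O\left(\lambda|\cA|\sqrt{\frac{n|\cA|\ln(n\lambda|\cA||\cC|T)}{T}}\right)+2\delta
\end{equation}
after $T$ rounds. The proof reduces regret to two kinds of calibration error. It then imports the algorithm of \citet{noarov2023}, which runs an experts algorithm, solves a minimax problem in each round, and bounds the bias on each event in terms of how often the event occurs.

In this paper we prove the theorem from one observation. If $\mu$ is a distribution with mean $q$, then for any small enough vector $u$,
\[
v\;\longmapsto\;\mu(v)\bigl(1+\ip{u}{v-q}\bigr)
\]
is again a distribution. The factor in parentheses has a second meaning: it multiplies the wealth of a bettor who places the stake $u$ against the forecast $q$, when the outcome is $v$. Start from the uniform distribution on a finite set $V$ and repeat this update, each time using the stake that the bettor would place against the current mean. For every outcome, the factors multiply to at most $|V|$. So if we announce one of these means at random, the bettor's expected log-wealth hardly increases, whatever the outcome. On the other hand, an agent with large regret would make a suitable bettor rich.

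The argument gives \eqref{eq:lrs} with its first term divided by $\lambda|\cA|$ (Corollary~\ref{cor:main}), and it bounds the expected regret of the worst-off agent. We keep the hypotheses, the prediction space and the decision rule of \citet{lu2025}, but the forecaster is different: we replace their subroutine rather than reanalyze it.

\subsection{Additional Related Work}

The simplest earlier route to \eqref{eq:lrs} that we know combines a cover of the losses with the reductions of \citet{farina2026}. They attach one test to each deviation, run a no-regret learner over the tests, and in each round solve an expected variational inequality (EVI), also called an outgoing minimax problem \citep{foster2021,zhang2025}. See \citet{liu2026} for a recent application to omniprediction. The reductions are short, but they rest on two subroutines. A complete proof needs the learner's regret bound, and it needs an EVI solver, obtained from the minimax theorem, the ellipsoid method, or a second no-regret learner with its own step size and analysis. The result controls averages over the forecast distributions, so bounding the realized regret of the worst-off agent takes a further concentration argument.

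Our bets (Lemma~\ref{lem:bet}) are their tests, and our contribution is to shorten everything that follows. An EVI asks that the bettor's expected \emph{gain} be small. We ask instead that the expected \emph{logarithm} of its growth factor be small. This condition has the two-line proof of Lemma~\ref{lem:reweight}, with nothing to tune. It also sums over rounds to a bound on the final log-wealth, which dominates the gains of all bettors at once. The better dependence on $\lambda$ and $|\cA|$ comes from the choice of tests, and could be obtained in their framework too. In a similar way, \citet{rivkin2026} save a factor of $\sqrt{|\cA|}$ by treating all actions in one objective. Their setting has no features, and their agents do not need to round their losses.

The ingredients of our proof are old. Forecasting so that a bettor cannot get rich is defensive forecasting \citep{vovk2005,chernov2010}, where the forecast usually comes from a minimax or fixed point theorem. The wealth update and the use of $\ln(1+\xi)\ge\xi-\xi^2$ come from the Prod algorithm \citep{cesa2007}. Lemma~\ref{lem:reweight} is the conservation of weight in Prod with excess losses \citep{gaillard2014}, stopped before it is turned into a regret bound. Replacing the minimax theorem by simulated play is due to \citet{freund1999}. The step we have not seen elsewhere is to use the bettor's growth factor itself as the multiplier in the simulation, so that conservation of weight is already the inequality one needs. The passage from non-linear to linear losses follows \citet{gopalan2024} and \citet{lu2025}.

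\subsection{Organization}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:linear} contains the main argument, for finitely many linear losses and outcomes. Section~\ref{sec:approx} rounds a general problem to this form, and Section~\ref{sec:main} deduces the theorem. The appendices, on which the proof does not depend, treat other forms of the guarantee and the running time.

\section{Model and Preliminaries}\label{sec:model}

Features lie in an arbitrary set $\cX$ and outcomes in $\cY=[0,1]^d$. Agents share a finite action set $\cA$, and each has a loss $\ell:\cA\times\cY\to[0,1]$ from a possibly infinite family $\cL$. The benchmark is a finite class $\cC$ of policies $c:\cX\to\cA$.

In round $t\in[T]$, an adversary who has seen all earlier rounds chooses $x_t\in\cX$ and $y_t\in\cY$, possibly at random. The forecaster sees $x_t$ and draws a prediction $p_t\in[0,1]^n$ using fresh randomness. The agents act, and then $y_t$ is revealed.

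\subsection{Decision Swap Regret}

\begin{definition}[Decision Swap Regret; \citealp{lu2025}]
Suppose the agent with loss $\ell$ plays $a^\ell_t$, a fixed function of $p_t$. The decision swap regret of the predictions is
\[
\Reg(\cL,\cC)=\sup_{\ell\in\cL}\;\max_{(c_a)\in\cC^{\cA}}\;\frac1T\sum_{t=1}^T\Bigl(\ell(a^\ell_t,y_t)-\ell(c_{a^\ell_t}(x_t),y_t)\Bigr).
\]
\end{definition}

\begin{definition}[Linear Losses and Best Responses]
A loss $h:\cA\times[0,1]^n\to\R$ is linear if $h(a,z)=r_0^h(a)+\ip{r^h(a)}{z}$ for some intercepts $r_0^h(a)\in\R$ and slopes $r^h(a)\in\R^n$. Its best response $\BR^h(p)$ is the action minimizing $h(\cdot,p)$, with ties broken by any fixed rule.
\end{definition}

We use one fact from calculus:
\begin{equation}\label{eq:log}
\ln(1+\xi)\ge\xi-\xi^2\qquad\text{for }|\xi|\le\tfrac12 .
\end{equation}
Indeed, the difference of the two sides vanishes at $0$, and its derivative $\xi(1+2\xi)/(1+\xi)$ has the sign of $\xi$ for $\xi>-\frac12$.

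\section{Decision Swap Regret for Finitely Many Linear Losses}\label{sec:linear}

In this section the outcomes, written $z_t$, lie in a finite set $V\subset[0,1]^n$, and the predictions lie in its convex hull. Neither $n$ nor $|V|$ appears in the bound.

\begin{theorem}\label{thm:linear}
Let $\cH$ be a finite family of linear losses, and let $\sigma>0$ satisfy $|h(a,v)-h(a,v')|\le\sigma$ for all $h\in\cH$, $a\in\cA$ and $v,v'\in V$. Put
\[
D=1+\ln|\cH|+|\cA|\ln|\cC|,\qquad \beta=\min\bigl\{\sqrt{D/T},\,\tfrac12\bigr\}.
\]
If each agent $h\in\cH$ plays $\BR^h(p_t)$, then Algorithm~\ref{alg} guarantees $\E[\Reg(\cH,\cC)]\le4\sigma\beta$ against every adversary.
\end{theorem}

We introduce a \emph{bettor} for each pair $i=(h,(c_a))\in\cH\times\cC^{\cA}$. Against a prediction $p$ in round $t$, this bettor places the stake
\[
u^i_t(p)=\frac{\beta}{2\sigma}\bigl(r^h(a)-r^h(b)\bigr),\qquad\text{where } a=\BR^h(p)\text{ and } b=c_a(x_t).
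\]
If the outcome is $v$, it gains $\ip{u^i_t(p)}{v-p}$ per unit of wealth. The first lemma says that this gain is small and, up to scale, is at least the agent's regret.

\begin{lemma}\label{lem:bet}
Let $p\in\conv V$ and $v\in V$, and let $a,b$ be as above. Then
\[
|\ip{u^i_t(p)}{v-p}|\le\beta
\qquad\text{and}\qquad
h(a,v)-h(b,v)\le\frac{2\sigma}{\beta}\ip{u^i_t(p)}{v-p}.
\]
\end{lemma}
\begin{proof}
By linearity,
\[
\frac{2\sigma}{\beta}\ip{u^i_t(p)}{v-p}=\bigl[h(a,v)-h(a,p)\bigr]-\bigl[h(b,v)-h(b,p)\bigr].
\]
Each bracket lies in $[-\sigma,\sigma]$ because $p\in\conv V$, which gives the first claim. The second follows from $h(a,p)\le h(b,p)$.
\end{proof}

The second lemma is the observation from the introduction.

\begin{lemma}[Reweighting]\label{lem:reweight}
Let $\mu_1$ be uniform on $V$. For $j=1,\dots,m$, let $q_j=\sum_{v}\mu_j(v)\,v$, let $u_j$ be any vector with $|\ip{u_j}{v-q_j}|\le\frac12$ for all $v\in V$, and set
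\[
\mu_{j+1}(v)=\mu_j(v)\bigl(1+\ip{u_j}{v-q_j}\bigr).
\]
Then every $\mu_j$ is a probability distribution, and for every $v\in V$,
\[
\sum_{j=1}^m\ln\bigl(1+\ip{u_j}{v-q_j}\bigr)\le\ln|V|.
\]
\end{lemma}
\begin{proof}
If $\mu_j$ is a distribution, then $\mu_{j+1}$ is nonnegative and has total mass $1+\ip{u_j}{q_j-q_j}=1$. Hence
$\frac1{|V|}\prod_{j=1}^m(1+\ip{u_j}{v-q_j})=\mu_{m+1}(v)\le1$.
\end{proof}

\subsection{Algorithm and Analysis}

The forecaster pools the bettors in proportion to their wealth and applies Lemma~\ref{lem:reweight} to the pooled stake.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{Outcomes $V$, linear losses $\cH$, policies $\cC$, bound $\sigma$, horizon $T$}
Set $m=1+\lfloor T\ln|V|\rfloor$ and give each bettor $i$ the wealth $w_0^i=1$\;
\For{$t=1$ \KwTo $T$}{
  Receive $x_t$ and define the pooled stake $u_t(p)=\sum_i w^i_{t-1}u^i_t(p)\big/\sum_i w^i_{t-1}$\;
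  Let $\mu$ be uniform on $V$\;
  \For{$j=1$ \KwTo $m$}{
    Let $q_j$ be the mean of $\mu$, and multiply each $\mu(v)$ by $1+\ip{u_t(q_j)}{v-q_j}$\;
  }
  Predict $p_t=q_J$, where $J$ is uniform on $[m]$\;
  Observe $z_t$ and set $w^i_t=w^i_{t-1}\bigl(1+\ip{u^i_t(p_t)}{z_t-p_t}\bigr)$ for every $i$\;
}
\caption{Forecasting by Reweighting Outcomes}
\label{alg}
\end{algorithm}
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By Lemma~\ref{lem:bet}, every gain against a prediction in $\conv V$ lies in $[-\beta,\beta]$. So the wealths stay positive, and the pooled stake, being an average, meets the hypothesis of Lemma~\ref{lem:reweight} at each step. Lemma~\ref{lem:bet} also bounds the regret in each round by $2\sigma$, which proves the theorem if $\beta=\frac12$. We may therefore assume $\beta^2T=D$.

\emph{The pool does not get rich.} The total wealth $W_t=\sum_i w^i_t$ satisfies $W_t=W_{t-1}(1+\ip{u_t(p_t)}{z_t-p_t})$. Given the earlier rounds, $x_t$ and $z_t$, the index $J$ is uniform. So by Lemma~\ref{lem:reweight} with $v=z_t$, the conditional expectation of $\ln(W_t/W_{t-1})$ is
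\begin{equation}\label{eq:step}
\frac1m\sum_{j=1}^m\ln\bigl(1+\ip{u_t(q_j)}{z_t-q_j}\bigr)\le\frac{\ln|V|}{m}\le\frac1T .
\end{equation}
Summing over $t$ gives $\E[\ln W_T]\le\ln W_0+1=D$.

\emph{Regret would make it rich.} Write $\xi^i_t=\ip{u^i_t(p_t)}{z_t-p_t}$. By \eqref{eq:log}, every bettor $i$ satisfies
\begin{equation}\label{eq:rich}
\ln W_T\ge\ln w^i_T=\sum_{t=1}^T\ln(1+\xi^i_t)\ge\sum_{t=1}^T\xi^i_t-\beta^2T .
\end{equation}
Together with Lemma~\ref{lem:bet}, the two bounds give
\[
\E[\Reg(\cH,\cC)]\le\frac{2\sigma}{\beta T}\,\E\Bigl[\max_i\sum_{t=1}^T\xi^i_t\Bigr]\le\frac{2\sigma}{\beta T}\,(D+\beta^2T)=4\sigma\beta.\qedhere
\]
\end{proof}

\section{Approximation of Non-Linear Losses}\label{sec:approx}

We now state the hypothesis of the main theorem. Regret is never more than $1$, so we may assume $\delta\le\frac12$. As in \citet{lu2025}, we fix $\gamma=1/(2n\sqrt T)$.

\begin{definition}[Approximate Basis; \citealp{gopalan2024,lu2025}]\label{def:basis}
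A map $s=(s_1,\dots,s_n):\cY\to[0,1]^n$ is an $(n,\lambda,\delta)$-approximate basis for $\cL$ if each $\ell\in\cL$ has a linear loss $\hat\ell$ such that, for all $a\in\cA$ and $y,y'\in\cY$,
\[
|\hat\ell(a,s(y))-\ell(a,y)|\le\delta,\qquad
|\hat\ell(a,s(y))-\hat\ell(a,s(y'))|\le\lambda\|s(y)-s(y')\|_\infty .
\]
\end{definition}

\begin{definition}[Cover]
An $(n\gamma)$-cover assigns to each $\ell\in\cL$ a linear loss $\hat\ell_\gamma$ with $|\hat\ell_\gamma(a,s(y))-\hat\ell(a,s(y))|\le n\gamma$ for all $a$ and $y$, in such a way that $\hat\cL_\gamma=\{\hat\ell_\gamma:\ell\in\cL\}$ is finite.
\end{definition}

Our theorem will hold for every cover. The one used by \citet{lu2025} rounds coefficients, taking the Lipschitz condition to hold on the whole cube, so that every slope entry is at most $\lambda$ in absolute value. We repeat their count, with the intercepts included.

\begin{lemma}[Rounding the Losses]\label{lem:cover}
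Suppose all slope entries of all $\hat\ell$ lie in $[-\lambda,\lambda]$. Rounding each coefficient to the nearest multiple of $\gamma$ gives an $(n\gamma)$-cover with
$\ln|\hat\cL_\gamma|=O\bigl(n|\cA|\ln(2n(1+\lambda)T)\bigr)$.
\end{lemma}
\begin{proof}
Rounding changes each value on $[0,1]^n$ by at most $(n+1)\gamma/2\le n\gamma$. Since $|\hat\ell(a,s(y))|\le2$, each intercept is at most $2+n\lambda$ in absolute value. So each of the $(n+1)|\cA|$ rounded coefficients takes at most $2(2+n\lambda)/\gamma+2$ values.
\end{proof}

\begin{remark}\label{rem:net}
A cover of this size exists even with no bound on the coefficients. The functions $y\mapsto\hat\ell(a,s(y))$ lie in the ball of radius $2$, for the supremum norm, in a space of dimension at most $n+1$. Choose a maximal subset of them with pairwise distances greater than $n\gamma$. The balls of radius $n\gamma/2$ around its members are disjoint, so comparing volumes shows that it has at most $(1+4/(n\gamma))^{n+1}$ members. Fix coefficients for each member, and replace each $\hat\ell(a,\cdot)$ by a nearest one. This gives $|\hat\cL_\gamma|\le(1+8\sqrt T)^{(n+1)|\cA|}$.
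\end{remark}

\section{Decision Swap Regret for Non-Linear Losses}\label{sec:main}

To finish, we run Algorithm~\ref{alg} on the cover and feed it rounded values of the basis functions.

\begin{theorem}\label{thm:main}
Let $s$ be an $(n,\lambda,\delta)$-approximate basis for $\cL$, let $\hat\cL_\gamma$ be any $(n\gamma)$-cover, and put $D=1+\ln|\hat\cL_\gamma|+|\cA|\ln|\cC|$. There is an instantiation of Algorithm~\ref{alg}, with predictions $p_t\in[0,1]^n$, such that against every adversary
\[
\E[\Reg(\cL,\cC)]\le4\min\{\lambda,2\}\sqrt{\frac DT}+\frac{6}{\sqrt T}+2\delta
\]
when the agent with loss $\ell$ plays $\BR^{\hat\ell_\gamma}(p_t)$.
\end{theorem}
\begin{proof}
Choose a positive integer $K$ such that each of the finitely many slopes in $\hat\cL_\gamma$ has $\|r\|_1\le Kn\gamma$. Let $\bar s(y)$ be $s(y)$ with each coordinate rounded down to a multiple of $1/K$. This changes each $\hat\ell_\gamma(a,\cdot)$ by at most $n\gamma$, so for all $\ell$, $a$ and $y$,
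\begin{equation}\label{eq:close}
|\hat\ell_\gamma(a,\bar s(y))-\hat\ell(a,s(y))|\le2n\gamma=1/\sqrt T .
\end{equation}
Run Algorithm~\ref{alg} with $\cH=\hat\cL_\gamma$, the finite set $V=\bar s(\cY)$, and outcomes $z_t=\bar s(y_t)$.

By Definition~\ref{def:basis}, as $y$ varies, $\hat\ell(a,s(y))$ varies by at most $\lambda$, and also by at most $1+2\delta\le2$. By \eqref{eq:close} we may therefore take $\sigma=\min\{\lambda,2\}+2/\sqrt T$. Theorem~\ref{thm:linear} gives
\[
\E[\Reg(\cH,\cC)]\le4\sigma\beta\le4\min\{\lambda,2\}\sqrt{D/T}+4/\sqrt T .
\]
The agents $\ell$ and $\hat\ell_\gamma$ play the same actions. By \eqref{eq:close}, $\ell(a,y_t)$ is within $\delta+1/\sqrt T$ of $\hat\ell_\gamma(a,z_t)$ for every action $a$. Hence $\Reg(\cL,\cC)\le\Reg(\cH,\cC)+2\delta+2/\sqrt T$ on every run.
\end{proof}

Since $D\ge1$, the bound is at most $14\sqrt{D/T}+2\delta$. Substituting the size of the cover gives the following.

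\begin{corollary}\label{cor:main}
Let $\lambda\ge1$. With the cover of Lemma~\ref{lem:cover}, or that of Remark~\ref{rem:net},
\[
\E[\Reg(\cL,\cC)]\le O\left(\sqrt{\frac{|\cA|\bigl(n\ln(2n\lambda T)+\ln|\cC|\bigr)}{T}}\right)+2\delta .
\]
\end{corollary}

There is no regret when $|\cA|=1$. Otherwise $n\ln(2n\lambda T)+\ln|\cC|\le n\ln(n\lambda|\cA||\cC|T)$, so Corollary~\ref{cor:main} proves \eqref{eq:lrs} without its leading factor $\lambda|\cA|$.\footnote{The bound \eqref{eq:lrs} presumes that $\lambda$ is not too small, since its proof absorbs a rounding error of $1/\sqrt T$ into the first term. For $\lambda<1$, Theorem~\ref{thm:main} keeps the factor $\lambda$ and displays the rounding error separately.}

\appendix

\section{Other Forms of the Guarantee}

We state two variants of Theorem~\ref{thm:linear}. Both carry over to Theorem~\ref{thm:main}, whose approximations hold round by round. As before, the case $\beta=\frac12$ is immediate, so we assume $\beta^2T=D$ in both appendices.

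\paragraph{A bound for every sequence.}
\citet{lu2025} write their guarantee with each round's regret averaged over that round's forecast distribution $\pi_t$. Here $\pi_t$ is uniform on $q_1,\dots,q_m$. To bound this quantity with certainty, change the last line of Algorithm~\ref{alg} to
\[
w^i_t=w^i_{t-1}\prod_{j=1}^m\bigl(1+\ip{u^i_t(q_j)}{z_t-q_j}\bigr)^{1/m}.
\]
H\"older's inequality and \eqref{eq:step} give
\[
W_t\le W_{t-1}\prod_{j=1}^m\bigl(1+\ip{u_t(q_j)}{z_t-q_j}\bigr)^{1/m}\le e^{1/T}W_{t-1},
\]
so $\ln W_T\le D$ always. Moreover, \eqref{eq:rich} holds with each summand averaged over $\pi_t$. So the averaged regret is at most $4\sigma\beta$ for every sequence of features and outcomes, every loss and every assignment of policies.

\paragraph{A bound with high probability.}
The Azuma--Hoeffding inequality says that if $T$ adapted random variables take values in a fixed interval of length $L$, then with probability at least $1-\kappa$ their sum exceeds the sum of their conditional means by at most $L\sqrt{T\ln(1/\kappa)/2}$. In Algorithm~\ref{alg}, the increments $\ln(W_t/W_{t-1})$ lie in $[-2\beta,\beta]$ and have conditional means at most $1/T$. So with probability at least $1-\kappa$ we have $\ln W_T\le D+3\beta\sqrt{T\ln(1/\kappa)/2}$. On this event, \eqref{eq:rich} and Lemma~\ref{lem:bet} give
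\[
\Reg(\cH,\cC)\le4\sigma\beta+5\sigma\sqrt{\ln(1/\kappa)/T}.
\]

\section{Running Time}

The bettors need not be listed one by one. The wealth of $(h,(c_a))$ factors as $\prod_a\omega(h,a,c_a)$, where $\omega(h,a,c)$ collects the factors from the rounds in which $h$ played $a$, with $c$ as the benchmark. Under the normalized wealths, $h$ has probability proportional to $\prod_a\sum_c\omega(h,a,c)$. Given $h$, the policy $c_a$ has probability proportional to $\omega(h,a,c_a)$. Since $u^i_t(p)$ depends only on $h$ and on $c_a$ for $a=\BR^h(p)$, a round of Algorithm~\ref{alg} takes a number of arithmetic operations polynomial in $n$, $T$, $|\cA|$, $|\cC|$, $|\cH|$ and $|V|$.

For the cover of Lemma~\ref{lem:cover} we can take $K=\lceil\lambda/\gamma\rceil+1$, so $|V|\le(\lambda/\gamma+3)^n$. For comparison, the algorithm of \citet{lu2025} enumerates a cover whose size they bound by $(2\lambda/\gamma)^{n|\cA|}$. If the cover happens to be small, enumerating $V$ becomes the main cost. It can be avoided by reweighting each coordinate separately, as follows.

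Suppose $\|r^h(a)\|_1\le\sigma$ for all $h$ and $a$, and allow any outcomes $z_t\in[0,1]^n$. Then Lemma~\ref{lem:bet} holds on the whole cube, and $\|u_t(p)\|_2\le\|u_t(p)\|_1\le\beta$. Take $m=nT$, write $u_{j,k}$ for coordinate $k$ of $u_t(q_j)$, and replace the inner loop by
\[
q_{1,k}=\tfrac12,\qquad q_{j+1,k}=q_{j,k}\bigl(1+u_{j,k}(1-q_{j,k})\bigr)\qquad(k\in[n]).
\]
In each coordinate this is the update of Lemma~\ref{lem:reweight} with $V=\{0,1\}$. That lemma and \eqref{eq:log} give
\[
\sum_{j=1}^m u_{j,k}(\zeta-q_{j,k})\le\ln2+\sum_{j=1}^m u_{j,k}^2
\]
for $\zeta\in\{0,1\}$, and hence by linearity for all $\zeta\in[0,1]$. Take $\zeta=z_{t,k}$, sum over $k$, and use $\ln(1+\xi)\le\xi$. The left side of \eqref{eq:step} is then at most $1/T+\beta^2$. The rest of the proof is unchanged and gives expected regret at most $6\sigma\beta$.

When each $\hat\ell$ is $\lambda$-Lipschitz on the whole cube, as in the proof of \citet{lu2025}, this variant applies to the cover of Lemma~\ref{lem:cover} with $\sigma=\lambda+1/\sqrt T$ and $z_t=s(y_t)$. It gives $\E[\Reg(\cL,\cC)]\le6\lambda\sqrt{D/T}+4/\sqrt T+2\delta$, which still implies \eqref{eq:lrs}. Each round takes a number of operations polynomial in $n$, $T$, $|\cA|$, $|\cC|$ and $|\hat\cL_\gamma|$.

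\end{document}
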